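# Decentralized Zeroth-Order Minimax Optimization Without Smooth Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose DYZO, a DYadic Zeroth-Order method for nonconvex Polyak–Łojasiewicz minimax optimization over a network of $K$ agents. The known guarantee of $O(d\kappa^3\varepsilon^{-3}/K)$ function values per agent requires sampled losses that are smooth in mean square and have bounded gradient variance. We show that the exponent $3$ needs neither hypothesis. If the gradient noise is only $\frac12$-Hölder continuous in mean square, then $O(d\kappa^{3/2}\varepsilon^{-3}/K)$ values suffice, up to a squared logarithm. This covers hinge-type losses with continuously distributed data. Our bound holds for an arbitrary modulus of continuity. For Hölder exponent $\alpha$ it gives the accuracy exponent $\max\{3,4-2\alpha\}$, which we prove optimal among all randomized algorithms. For $\alpha>\frac12$, which includes the earlier setting, the leading cost is $(\sqrt\kappa\,d_x+\kappa^{3/2}d_y)\varepsilon^{-3}/K$. In every case, $O(\kappa\varepsilon^{-2}\log(2K)/\sqrt{1-\lambda})$ communication rounds suffice, where $1-\lambda$ is the spectral gap.

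## I. Introduction

Zeroth-order (ZO) methods optimize a loss from its values alone. They are used when a model is a black box or is too expensive to differentiate, and such models often have kinks. We consider $K$ networked agents that solve

$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}J(x,y)=\frac1K\sum_{k=1}^KJ_k(x,y),\qquad J_k(x,y)=\mathbb E\,Q_k(x,y;\xi_k).\tag{1}
$$

The cost $J$ may be nonconvex in $x$ and satisfies a Polyak–Łojasiewicz (PL) condition in $y$. Agent $k$ can only evaluate $Q_k$. In the finite-sum setting, $\xi_k$ is uniform over $N$ local samples.

Cai, Zhao, Armacki, Chen and Sayed [1] developed the ZOMA framework for this problem. For $z=(x,y)$ and $w\in\{x,y\}$, their theorems assume

$$
\mathbb E\|\nabla_wQ_k(z;\xi)-\nabla_wQ_k(z';\xi)\|^2\le L_f^2\|z-z'\|^2,\qquad
\mathbb E\|\nabla_wQ_k(z;\xi)-\nabla_wJ_k(z)\|^2\le\sigma^2.\tag{2}
$$

The first condition fails for a hinge loss, even when averaging over the data makes $J_k$ smooth. Nondifferentiable problems are left open in [1]. We treat nonsmooth samples with smooth means, and we also obtain better rates under (2).

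### A. Related works

**ZO methods.** Two-point estimators and their optimal dimension dependence are well understood for convex problems [2], [3]. For nonconvex minimization, Xia and Yuan [4] proved an $\Omega(d\varepsilon^{-4})$ lower bound that allows sample reuse. Their model has no mean-square smoothness.

**Variance reduction.** Under (2), SPIDER [5] and PAGE [6] use $O(\varepsilon^{-3})$ gradients. This is optimal, and bounded variance alone gives $\Theta(\varepsilon^{-4})$ [7]. Binary-tree versions of recursive estimators were introduced for private optimization of smooth losses [8], [9]. The allocation of samples across scales, with its critical exponent $\frac12$, comes from multilevel Monte Carlo [10], [11]. Continuity in the mean has also been used to study stochastic approximation with discontinuous updates [12].

**Centralized minimax methods.** Smoothed gradient descent–ascent [13] needs $O(\kappa^2\varepsilon^{-4})$ stochastic gradients under the PL condition [14]. Under strong concavity and (2), the rate $\kappa^{3/2}\varepsilon^{-3}$ is attained in [15]. It is shown in [16] to be optimal for zero-respecting first-order methods. Variance reduction under Kurdyka–Łojasiewicz conditions is studied in [17].

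**Decentralized minimax methods.** Recursive gradients were combined with accelerated mixing in [18] for strongly concave problems. The closest work to ours is [1].

**Table I.** Leading orders as $\varepsilon\to0$. Here $\alpha$ is the mean-square Hölder exponent of the gradient noise, and $\mathsf C=\kappa\varepsilon^{-2}\log(2K)/\sqrt{1-\lambda}$. Smoothness, noise and initialization constants are suppressed.

| Method | Setting | Oracle calls per agent | Rounds |
|---|---|---|---|
| [14], one machine | bounded variance | $\kappa^2\varepsilon^{-4}$ gradients | – |
| [15], one machine | (2), strongly concave | $\kappa^{3/2}\varepsilon^{-3}$ gradients | – |
| ZO-STORM-ED [1] | (2) | $d\kappa^3\varepsilon^{-3}/K$ | $\kappa^3\varepsilon^{-3}/K$ |
| **DYZO** | $\alpha>\frac12$, including (2) | $(\sqrt\kappa d_x+\kappa^{3/2}d_y)\varepsilon^{-3}/K$ | $\mathsf C$ |
| **DYZO** | $\alpha=\frac12$ | $d\kappa^{3/2}\varepsilon^{-3}\log^2(\kappa/\varepsilon)/K$ | $\mathsf C$ |
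| **DYZO** | $\alpha<\frac12$ | $d\kappa^{2-\alpha}\varepsilon^{-4+2\alpha}/K$ | $\mathsf C$ |
| ZO-PAGE-ED [1] | (2), finite sum | $d\kappa^2\sqrt{N/K}\,\varepsilon^{-2}(1-\lambda)^{-3/2}$ | $\kappa^2\varepsilon^{-2}(1-\lambda)^{-3/2}$ |
| **DYZO** | (2), finite sum | $d\kappa(1+\sqrt{N/K})\,\varepsilon^{-2}$ | $\mathsf C$ |

The earlier results leave three questions.

**Q1:** *Does the rate $\varepsilon^{-3}$ survive when the sampled losses have kinks?*

**Q2:** *How much regularity of the noise does this rate require?*

**Q3:** *Can the optimal query rate be reached with only $O(\varepsilon^{-2})$ communication rounds?*

### B. Novelty and challenges

- **Accumulation of noise.** Take steps of length $\varepsilon$. A chain of $\tau$ recursive corrections with batch size $b$ has variance of order $\tau\varepsilon^{2\alpha}/b$. Keeping this below $\varepsilon^2$, and refreshing with $\varepsilon^{-2}$ samples, leads to a total of $\varepsilon^{-4+\alpha}$. For a hinge loss this accounting gives $\varepsilon^{-7/2}$. We instead link iterates at dyadic distances and fit the batch at each distance to the modulus of the noise.
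- **Primal–dual coupling.** The usual analysis asks for accuracy $\varepsilon/\sqrt\kappa$ in both partial gradients. We absorb the slowly varying part of the primal error into the proximal center, where accuracy $\varepsilon$ is enough.
- **Exact function values.** A lower bound must prevent an algorithm from cancelling the noise by reusing a sample. We adapt the gated construction of [4] and the quadratic lifting of [16] to a prescribed modulus.

### C. Contributions

- Theorem 1 bounds the query and communication costs for every modulus of continuity of the noise. Its hypotheses are strictly weaker than those of [1], and its stationarity criterion is stronger.
- Corollaries 1 and 2 give the rates in Table I.
- Theorem 2 gives a lower bound for all randomized ZO algorithms. It shows that $\alpha=\frac12$ is the exact threshold for the exponent $3$.

**Paper organization.** Section II gives the estimator and the assumptions. Section III develops the method, and Section IV states the results. The proofs are in the appendices.

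**Notation.** We write $d=d_x+d_y$ and let $w$ range over $\{x,y\}$. Vector norms are Euclidean and matrix norms are spectral. A bar over a local variable denotes its average over the agents. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## II. Preliminaries

### A. ZO Gradient Estimator

Let $u_1,\dots,u_{d_w}$ be a uniformly random orthonormal basis of block $w$, viewed as vectors in $\mathbb R^d$. For a radius $\delta>0$, define

$$
\widehat\nabla_wf(z)=\sum_{j=1}^{d_w}\frac{f(z+\delta u_j)-f(z-\delta u_j)}{2\delta}\,u_j .
$$

This is the coordinate-wise estimator in a rotated basis, and it costs $2d_w$ function values. The rotation controls its variance when $f$ is not smooth.

### B. Assumptions

**Assumption 1.** Each $\nabla J_k$ is $L$-Lipschitz. The function $P(x)=\max_yJ(x,y)$ satisfies $P^\star=\inf P>-\infty$, and

$$\|\nabla_yJ(x,y)\|^2\ge2\nu\,(P(x)-J(x,y))\quad\text{for all }x,y.$$

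We set $\kappa=L/\nu\ge1$.

**Definition 1.** Let $\mathcal R(z)=\|\nabla_xJ(z)\|^2+\kappa\|\nabla_yJ(z)\|^2$. A random point $z$ is *$\varepsilon$-stationary* if $\mathbb E\mathcal R(z)\le\varepsilon^2$.

Such a point is also $\varepsilon$-game stationary in the sense of [1], which asks that each partial gradient have mean square at most $\varepsilon^2$.

A *modulus* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ such that $\omega(r)/r$ is nonincreasing for $r>0$. Consequently,

$$
\omega(r)\min\{1,t/r\}\le\omega(t)\le\omega(r)\max\{1,t/r\}.\tag{3}
$$

**Assumption 2.** The noise $n_k(z;\xi)=Q_k(z;\xi)-J_k(z)$ is jointly measurable and locally Lipschitz in $z$. At each fixed $z$, it is differentiable with probability one. There are moduli $\omega_x,\omega_y$ such that

$$
\mathbb E\|\nabla_wn_k(z;\xi)-\nabla_wn_k(z';\xi)\|^2\le\omega_w(\|z-z'\|)^2 .
$$

At the common initial point $z_0=(x_0,y_0)$, we have $\mathbb E\|\nabla_wn_k(z_0;\xi)\|^2\le\sigma_{\rm in}^2$. All samples are drawn independently.

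The assumptions of [1] imply ours with $L=\sqrt2L_f$, $\sigma_{\rm in}=\sigma$ and $\omega_w(r)=\min\{L_fr,2\sigma\}$.

**Example.** Consider the loss $\max\{0,\langle a,z\rangle-b\}$. Suppose that $\|a\|\le A$, and that $b$ is integrable with conditional density at most $B$ given $a$. The gradients at $z$ and $z'$ differ by at most $A$, and they differ with probability at most $AB\|z-z'\|$. Hence the mean loss has an $A^2B$-Lipschitz gradient, and Assumption 2 holds with $\omega_w(r)=\sqrt{A^3Br}$.

In dimension one, take $a=1$ and $b$ uniform on $[0,1]$. The mean squared gradient difference then equals $|z-z'|$ on $[0,1]$, so (2) fails for every $L_f$.

**Assumption 3.** The combination matrix $W$ is symmetric, doubly stochastic and primitive. We write $\lambda=\|W-\mathbf 1\mathbf 1^\top/K\|<1$.

The initialization enters through two positive numbers satisfying

$$
\Delta\ge[P(x_0)-P^\star]+[P(x_0)-J(z_0)]+\frac{\|\nabla_xJ(z_0)\|^2}{L},\qquad
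\zeta^2\ge\frac1K\sum_k\|\nabla J_k(z_0)-\nabla J(z_0)\|^2 .
$$

## III. Development of DYZO

### A. Dyadic ZO Gradient Estimator

For $i\ge1$, let the *level* $l(i)$ be the largest $l$ such that $2^l$ divides $i$. Let the *parent* of $i$ be $\pi(i)=i-2^{l(i)}$.

At iteration $i$, agent $k$ draws, for each block $w$, one fresh basis and $b=b^w_{l(i)}$ fresh samples. It then sets

$$
g^w_{k,i}=g^w_{k,\pi(i)}+\frac1b\sum_{s=1}^b\Big[\widehat\nabla_wQ_k(z_{k,i};\xi_s)-\widehat\nabla_wQ_k(z_{k,\pi(i)};\xi_s)\Big].\tag{4}
$$

The initial estimate $g^w_{k,0}$ averages $\widehat\nabla_wQ_k(z_0;\xi)$ over $b^w_{\rm in}$ samples.

Each estimate contains one correction for each nonzero binary digit of $i$. Corrections over long distances are noisier, but they are also rare, so they can use large batches.

### B. Description of DYZO

Let $\mathrm{Mix}_\rho$ multiply a network variable by $\mathsf T_h(W/\lambda)/\mathsf T_h(1/\lambda)$, or by $W$ if $\lambda=0$. Here $\mathsf T_h$ is the Chebyshev polynomial of degree $h=\lceil\ln(2/\rho)/\sqrt{1-\lambda}\rceil$, as in [20]. This operation takes $h$ rounds and preserves averages. It contracts deviations from the average by a factor $\rho$, because $|\mathsf T_h|\le1$ on $[-1,1]$ and $\mathsf T_h(1/\lambda)\ge\frac12e^{h\sqrt{1-\lambda}}$.

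DYZO combines (4) with gradient tracking [19] and the moving proximal center $a$ of [13], [14].

> **Algorithm 1: DYZO**
>
> Set $\eta=2^{-15}$, $\beta=\eta/(16\kappa)$, $z_{k,0}=z_0$ and $a_{k,0}=x_0$. For $i=0,\dots,T-1$:
>
> **Stage 1: Estimation.** Each agent computes $g_{k,i}=(g^x_{k,i},g^y_{k,i})$.
>
> **Stage 2: Network update.** Set $m_0=\mathrm{Mix}_{\rho_0}(g_0)$ if $i=0$, and $m_i=\mathrm{Mix}_\rho(m_{i-1}+g_i-g_{i-1})$ otherwise. Then set
> $$\begin{aligned}x_{i+1}&=\mathrm{Mix}_\rho\big(x_i-\tfrac{\eta}{L}m_i^x-2\eta(x_i-a_i)\big),\\ y_{i+1}&=\mathrm{Mix}_\rho\big(y_i+\tfrac{\eta}{2L}m_i^y\big),\\ a_{i+1}&=\mathrm{Mix}_\rho\big(a_i+\beta(x_i-a_i)\big).\end{aligned}$$

## IV. Main results

### A. Upper Bound

For a small absolute constant $c_0$, put

$$
\hat\varepsilon=\frac{\varepsilon}{\sqrt\kappa},\qquad T=\Big\lceil\frac{L\Delta}{c_0\hat\varepsilon^2}\Big\rceil,\qquad \Lambda=\lceil\log_2T\rceil,\qquad r_l=\frac{2^l\hat\varepsilon}{L}.
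$$

Define the weights $\gamma^y_l=1$ and $\gamma^x_l=\min\{1,\kappa^{-1}+\kappa2^{-l}\}$. The moduli enter the bound through

$$
\mathcal H_w=\Big(\sum_{l=0}^{\Lambda-1}\sqrt{\gamma_l^w}\;\frac{\omega_w(r_l)}{\sqrt{r_l}}\Big)^2 .
$$

Choose the batch sizes

$$
b^w_l=1+\Big\lfloor\frac{\omega_w(r_l)\sqrt{\gamma^w_lr_l\mathcal H_w}}{c_0K\hat\varepsilon^2}\Big\rfloor,\qquad
b^w_{\rm in}=1+\Big\lfloor\frac{(\sigma_{\rm in}+\omega_w(r_0))^2}{c_0K\hat\varepsilon^2}\Big\rfloor .\tag{5}
$$

Finally, take $0<\delta\le\sqrt{c_0}\,r_0/\Lambda$, $\rho=\sqrt{c_0/K}$ and $\rho_0=\rho\min\{1,\sqrt{L\Delta}/\zeta\}$.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\varepsilon^2\le L\Delta$. With the parameters above, DYZO satisfies*

$$\frac1T\sum_{i=0}^{T-1}\mathbb E\,\mathcal R(\bar z_i)\le\varepsilon^2 .$$

*The number of function queries per agent (FC) and the number of communication rounds (CC) are*

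$$
\mathrm{FC}=O\Big(\underbrace{\frac{\kappa^{3/2}\Delta\,(d_x\mathcal H_x+d_y\mathcal H_y)}{K\varepsilon^3}}_{\text{sampling cost}}+\frac{d\kappa\,(L\Delta+\sigma_{\rm in}^2/K)}{\varepsilon^2}\Big),
$$

$$
\mathrm{CC}=O\Big(\frac{\kappa L\Delta\,\varepsilon^{-2}\log(2K)+\log(1+\zeta^2/(L\Delta))}{\sqrt{1-\lambda}}\Big).
$$

*Each message contains $O(d)$ numbers.*

In particular, $\bar z_i$ at a uniformly random index $i$ is $\varepsilon$-stationary.

**Corollary 1 (Hölder noise).** *Let $\omega_x(r)=\omega_y(r)=\sigma\min\{1,(r/R)^\alpha\}$ and $H=\sigma^2/R$. Up to constants depending on $\alpha$, the sampling cost is bounded as follows.*

1. *If $\frac12<\alpha\le1$, it is at most $d\kappa^{3/2}H\Delta/(K\varepsilon^3)$. Once $\kappa\log^2(2\kappa)\,(\sqrt\kappa\varepsilon/(LR))^{2\alpha-1}\le1$, it is at most*
$$\frac{(\sqrt\kappa\,d_x+\kappa^{3/2}d_y)\,H\Delta}{K\varepsilon^3}.$$
2. *If $\alpha=\frac12$, it is at most $d\kappa^{3/2}H\Delta\Lambda^2/(K\varepsilon^3)$. This also holds for $\omega_w(r)=\sqrt{Hr}$, which allows unbounded variance.*
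3. *If $0\le\alpha<\frac12$, it is at most $d\kappa^{2-\alpha}H(LR)^{1-2\alpha}\Delta/(K\varepsilon^{4-2\alpha})$.*

The setting (2) is the case $\alpha=1$ with $H=2L_f\sigma$.

**Corollary 2 (Finite sums).** *Suppose that each agent has $N$ samples and that $\omega_w(r)=Lr$. Use the whole local data set at the levels with $2^l\ge\sqrt{NK}$, and omit those levels from $\mathcal H_w$. Then the accuracy and communication guarantees of Theorem 1 hold, with*

$$\mathrm{FC}=O\Big(d\kappa\big[(1+\sqrt{N/K})L\Delta+\sigma_{\rm in}^2/K\big]\varepsilon^{-2}\Big).$$

### B. Lower Bound

We allow any randomized algorithm that observes only sampled function values. It may evaluate each sample arbitrarily often, at adaptively chosen points. Communication is free.

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $\omega$ be a modulus, let $\kappa\ge C$, and suppose that*

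$$C\kappa\varepsilon/L\le r\le c\sqrt\kappa\,\Delta/\varepsilon .$$

*Put*

$$
q=c\,\big(\sqrt\kappa\,d_x+\kappa^{3/2}d_y\big)\,\frac{\omega(r)^2}{r}\,\frac{\Delta}{\varepsilon^3},
$$

*and assume that*

$$\min\{d_x,d_y\}\ge C\,\frac{L^2\Delta r}{\sqrt\kappa\,\varepsilon^3}\log\Big(2+q+\frac{L\Delta}{\varepsilon^2}\Big).$$

*Then every algorithm making at most $q$ queries in total fails to return an $\varepsilon$-stationary point on some instance of Assumptions 1 and 2 with $\omega_x=\omega_y=\omega$ and $\sigma_{\rm in}=0$. The instance is strongly concave in $y$, and all agents share one distribution.*

A successful algorithm therefore needs a budget of more than $q/K$ queries per agent.

### C. Discussion and Technical Insights

**The sampling cost is nearly optimal for every modulus.** We have $\mathcal H_w\le\Lambda^2\max_l\omega_w(r_l)^2/r_l$. By (3), changing $r$ by a factor $t\ge1$ changes $\omega(r)^2/r$ by at most that factor. So for fixed $\kappa\ge C$, small $\varepsilon$ and high dimension, Theorem 2 matches the sampling cost up to $O(\Lambda^2)$.

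For Hölder noise, the optimal exponent is therefore $\max\{3,4-2\alpha\}$. The same holds for the game stationarity of [1], since the two criteria agree up to constants when $\kappa$ is fixed.

**Above the threshold, both powers of $\kappa$ are optimal.** For $\alpha>\frac12$, taking $r=R$ in Theorem 2 matches Corollary 1 up to a constant, again for small $\varepsilon$ and high dimension. DYZO reaches this cost with $O(\varepsilon^{-2})$ rounds, whereas the stochastic methods of [1] use $O(\varepsilon^{-3})$.

**Comparison with the hybrid bound.** A second result of [1] has a factor $d^{3/4}$ under an additional variance assumption on the randomized estimator. As the smoothing radius tends to zero, that assumption gives

$$
d_w\,\mathbb E\|\nabla_wn_k\|^2+(d_w-1)\|\nabla_wJ_k\|^2\le\sigma_0^2+\sigma_1^2\|\nabla_wJ\|^2 .
$$

Its constants thus contain a dimension factor, and there is no conflict with Theorem 2. If $\sigma_1^2\le(d_w-1)/2$, averaging over $k$ gives $\sigma_1^2\|\nabla_wJ\|^2\le\sigma_0^2$, and hence $\mathbb E\|\nabla_wn_k\|^2\le2\sigma_0^2/d_w$. Our sampling cost is then $O(\sqrt d\,\kappa^{3/2}L\sigma_0\Delta/(K\varepsilon^3))$.

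**Limitations.** We do not know whether the factor $\Lambda^2$ is needed at $\alpha=\frac12$. We claim optimality of both powers of $\kappa$ only for $\alpha>\frac12$ and for Definition 1. Our $\Delta$ contains an initial-gradient term that is absent from the gaps in [1], and this term can be of order $\kappa$ times those gaps. The method also uses the problem constants to set its parameters.

## V. Conclusion

In decentralized ZO minimax optimization, the exponent $3$ requires only mean-square Hölder continuity of order $\frac12$ of the gradient noise, and no smaller order suffices. Variance reduction therefore extends to hinge-type losses with smooth means. Problems with nonsmooth means remain open, as does the exact dependence on $\kappa$ at and below the threshold.

## Appendix A. Notation

In Appendices B–D we divide all losses by $L$, which leaves the iterates and batch sizes unchanged. Thus $L=1$, $\nu=1/\kappa$ and $r_0=\hat\varepsilon$. We assume $c_0\le1/64$. The constants $C$ do not depend on $c_0$.

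For a network variable $X=(X_k)_k$, let

$$|X|^2=\frac1K\sum_k\|X_k\|^2,\qquad \Pi X=(X_k-\bar X)_k.$$

A single vector or scalar is treated as being held by every agent. For a sequence $(X_i)$, let $\partial X_i=X_i-X_{i-1}$, with $\partial X_0=0$, and define

$$
[\![X]\!]^2=\sum_{i=0}^{T-1}\mathbb E|X_i|^2,\qquad Z^2=T\hat\varepsilon^2+[\![\partial z]\!]^2 .
$$

Moduli grow at most linearly. Lemma 1 and induction on $i$ therefore show that all second moments below are finite.

## Appendix B. Basic Lemmas

The first lemma is a variant of the spherical concentration argument of [3].

**Lemma 1 (Rotated estimator).** *Fix $z,z'$, and use the same basis and sample at both points. Then*

$$
\begin{aligned}
\mathbb E\|\widehat\nabla_wn_k(z)-\widehat\nabla_wn_k(z')\|^2&\le2\,\omega_w(\|z-z'\|)^2,\\
\mathbb E\|\widehat\nabla_wn_k(z_0)\|^2&\le2(\sigma_{\rm in}+\omega_w(\delta))^2,\\
\mathbb E\|\widehat\nabla_wJ_k(z)-\nabla_wJ_k(z)\|^2&\le2\delta^2 .
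\end{aligned}
$$

*Proof.* Suppose $d_w\ge2$, and let $u$ be uniform on the unit sphere of block $w$. The Poincaré inequality on this sphere states that every Lipschitz $\varphi$ satisfies $\operatorname{Var}\varphi(u)\le\mathbb E\|\nabla_{\mathbb S}\varphi(u)\|^2/(d_w-1)$.

Let $f$ be locally Lipschitz and differentiable at $z+\delta u$ for almost every $u$. The mean square of the odd part of $u\mapsto f(z+\delta u)$ is at most its variance. Hence

$$
\mathbb E\|\widehat\nabla_wf(z)\|^2\le\frac{d_w}{\delta^2}\operatorname{Var}f(z+\delta u)\le2\,\mathbb E\|\nabla_wf(z+\delta u)\|^2 .
$$

If $d_w=1$, the outer inequality holds with $u$ uniform on $[-1,1]$, by the fundamental theorem of calculus and Jensen's inequality.

Apply this inequality to $n_k(\cdot)-n_k(\cdot+z'-z)$, to $n_k$ at $z_0$, and to $J_k-\langle\nabla J_k(z),\cdot\rangle$. The differentiability requirement holds almost surely by Fubini's theorem. Taking expectations over the sample gives the first two claims. The third follows because the estimator is exact on linear functions. ∎

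We next use the potential of [13], [14]. Define

$$
F(x,y,a)=J(x,y)+\|x-a\|^2,\qquad D(y,a)=\min_xF(x,y,a),\qquad \Phi(a)=\min_x\{P(x)+\|x-a\|^2\},
$$

and

$$
V=F-2D+2\Phi,\qquad G^2=\|\nabla_xF\|^2+\|\nabla_yD\|^2+\|x-a\|^2/\kappa .
$$

**Lemma 2 (Descent relation).** *We have $V\ge P^\star$, $V(x_0,y_0,x_0)\le P^\star+\Delta$ and $\mathcal R\le13\kappa G^2$. Consider the step*

$$
x^+=x-\eta(\nabla_xF+\epsilon^x),\qquad y^+=y+\tfrac\eta2(\nabla_yJ+\epsilon^y),\qquad a^+=a+\beta(x-a+\epsilon^a),
$$

*and put $\mathcal E^2=\|\epsilon^x\|^2+\|\epsilon^y\|^2+\|\epsilon^a\|^2/\kappa$. The step has length at most $3\eta(G+\mathcal E)$, and*

$$V^+\le V-\tfrac{\eta}{32}G^2+145\eta\,\mathcal E^2 .$$

*Proof.* The problems defining $D$ and $\Phi$ are $1$-strongly convex. Call their minimizers $\hat x(y,a)$ and $x^\circ(a)$. Strong convexity gives

$$
\|\hat x(y,a)-\hat x(y',a')\|\le\|y-y'\|+2\|a-a'\|,\qquad\|x^\circ(a)-x^\circ(a')\|\le2\|a-a'\|.
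$$

The envelope formulas are $\nabla_yD=\nabla_yJ(\hat x,y)$, $\nabla_aD=2(a-\hat x)$ and $\nabla\Phi=2(a-x^\circ)$. So $\nabla F$, $\nabla D$ and $\nabla\Phi$ have Lipschitz constants $5$, $5\sqrt6$ and $6$. Hence $\nabla V$ is $42$-Lipschitz.

Write $p=\|\nabla_xF\|$, $h=\|\nabla_yD\|$ and $t=\|x-a\|$. Then $\|x-\hat x\|\le p$, so $v=\nabla_yJ-\nabla_yD$ satisfies $\|v\|\le p$.

We have $\Phi\ge F(x^\circ,y,a)\ge D+\frac12\|x^\circ-\hat x\|^2$. The PL inequality at $(\hat x,y)$ gives $h^2\ge2(\Phi-D)/\kappa$. Together these yield

$$\|\hat x-x^\circ\|\le\sqrt\kappa\,h .$$

Now $V=(F-D)+(\Phi-D)+\Phi\ge P^\star$. The initial bound follows from $D\ge F-p^2/2$ and $\Phi(x_0)\le P(x_0)$. The bound on $\mathcal R$ follows from $\|\nabla_xJ\|\le p+2t$ and $\|\nabla_yJ\|\le p+h$. Each of the three components of the step has length at most $\eta(G+\mathcal E)$.

The partial gradients of $V$ are

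$$\nabla_xV=\nabla_xF,\qquad\nabla_yV=v-\nabla_yD,\qquad\nabla_aV=2(a-x)+4(\hat x-x^\circ).$$

Therefore

$$\langle\nabla_yV,\nabla_yJ\rangle\le p^2-h^2,\qquad\langle\nabla_aV,x-a\rangle\le-2t^2+4\sqrt\kappa\,ht\le-t^2+4\kappa h^2 .$$

The error-free part of the step thus has inner product with $\nabla V$ at most

$$-\eta\Big(\frac{p^2}{2}+\frac{h^2}{4}+\frac{t^2}{16\kappa}\Big)\le-\frac{\eta}{16}G^2 .$$

The errors add at most $3\eta G\mathcal E\le\eta G^2/64+144\eta\mathcal E^2$. The second-order remainder is at most

$$21\cdot9\eta^2(G+\mathcal E)^2\le\frac{\eta}{64}(G^2+\mathcal E^2).$$

Adding these three bounds completes the proof. ∎

## Appendix C. Fundamental Transformation

For $j\ge1$, let $\phi_{k,j}$ be the correction in (4) at iteration $j$, with $n_k$ in place of $Q_k$. Let $\phi_{k,0}$ be the corresponding noise part of the initial estimate.

Taking the parent deletes the lowest nonzero binary digit. So $j\ge1$ occurs in the sequence $i,\pi(i),\pi^2(i),\dots$ exactly when $i\in I_j=[j,j+2^{l(j)})$. Set $I_0=[0,T)$. Unrolling (4) gives

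$$
g_{k,i}=\nabla J_k(z_{k,i})+e_{k,i}+o_{k,i},\qquad e_{k,i}=\sum_{j:\,i\in I_j}\phi_{k,j}.\tag{6}
$$

The remainder $o_{k,i}$ is a signed sum of at most $2\Lambda+1$ errors $\widehat\nabla J_k-\nabla J_k$. In each of them, the basis is drawn after the evaluation point is determined. Lemma 1 and Minkowski's inequality therefore give

$$
(\mathbb E|o_i|^2)^{1/2}\le2(2\Lambda+1)\delta\le6\sqrt{c_0}\,\hat\varepsilon .\tag{7}
$$

We now move the slow part of the primal error into the center. Define

$$f_0=0,\qquad f_{i+1}=f_i+\beta(\bar e^x_i-f_i),\qquad\tilde a_i=\bar a_i-f_i/2 .$$

**Lemma 3 (Transformed recursion).** *The sequence $(\bar x_i,\bar y_i,\tilde a_i)$ starts at $(x_0,y_0,x_0)$ and takes steps of the form in Lemma 2, with*

$$
\mathcal E_i^2\le C\big(\|\bar e_i^x-f_i\|^2+\kappa^{-1}\|\bar e^x_i\|^2+\|\bar e^y_i\|^2+|o_i|^2+|\Pi z_i|^2\big).
$$

*Proof.* Mixing preserves averages, so $\bar m_i=\bar g_i$. By (6), $\bar g_i=\nabla J(\bar z_i)+\bar e_i+\tilde o_i$ with $\|\tilde o_i\|\le|o_i|+|\Pi z_i|$. Substituting $\bar a_i=\tilde a_i+f_i/2$ gives

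$$
\begin{aligned}
\bar g_i^x+2(\bar x_i-\bar a_i)&=\nabla_xF(\bar z_i,\tilde a_i)+(\bar e_i^x-f_i)+\tilde o_i^x,\\
\tilde a_{i+1}&=\tilde a_i+\beta(\bar x_i-\tilde a_i-\bar e^x_i/2).
\end{aligned}
$$

Thus $\epsilon^x=\bar e_i^x-f_i+\tilde o_i^x$, $\epsilon^y=\bar e_i^y+\tilde o_i^y$ and $\epsilon^a=-\bar e_i^x/2$. ∎

## Appendix D. Proof of the upper bound

### A. Key Lemmas

**Lemma 4 (Gradient error).**

$$
[\![\bar e^x-f]\!]^2+\kappa^{-1}[\![\bar e^x]\!]^2+[\![\bar e^y]\!]^2+K^{-1}[\![\partial e]\!]^2\le Cc_0Z^2 .
$$

*Proof.* Condition on the past and on the bases drawn at iteration $j$. The summands of $\phi^w_{k,j}$ are then centered, and they are independent across samples and agents. Hence the $\phi^w_{k,j}$ are orthogonal in $L^2$ for distinct pairs $(k,j)$. In particular, $\mathbb E\|\bar\phi^w_j\|^2=\mathbb E|\phi_j^w|^2/K$.

If $j$ has level $l$, then Lemma 1, (3) and the Cauchy–Schwarz inequality give

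$$
\mathbb E|\phi^w_j|^2\le\frac{2\omega_w(r_l)^2}{b_l^w}\Big(1+\frac{2^l}{r_l^2}\sum_{\pi(j)<i\le j}\mathbb E|\partial z_i|^2\Big).
$$

At most $T/2^l$ indices $j<T$ have level $l$, and their intervals $(\pi(j),j]$ are disjoint. Since $r_l=2^l\hat\varepsilon$, it follows that

$$
\sum_{j:\,l(j)=l}2^l\,\mathbb E|\phi_j^w|^2\le\frac{2\omega_w(r_l)^2}{b_l^w\hat\varepsilon^2}Z^2 .
$$

The batch sizes (5) ensure that $\sum_l\gamma_l^w\omega_w(r_l)^2/b_l^w\le c_0K\hat\varepsilon^2$ and $\mathbb E|\phi_0^w|^2\le2c_0K\hat\varepsilon^2$. Therefore

$$
T\,\mathbb E|\phi^w_0|^2+\sum_{1\le j<T}\gamma^w_{l(j)}2^{l(j)}\,\mathbb E|\phi_j^w|^2\le4c_0KZ^2 .\tag{8}
$$

Each sequence in the lemma is a linear combination of the $\phi_j$, or of their averages, with deterministic coefficients. By orthogonality, it suffices to bound the sum over time of the squared coefficients of each $\phi_j$. Let $j\ge1$ and $\tau=2^{l(j)}$.

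- In $\bar e^w$, this sum is at most $\tau$.
- In $\partial e^w$, it is at most $2\le2\tau\gamma^w_{l(j)}$.
- In $\bar e^x-f$, the coefficient is $(1-\beta)^{i-j}$ for $i\in I_j$. Afterwards it is $-(1-(1-\beta)^\tau)(1-\beta)^{i-j-\tau}$. The sum of squares is at most $2\min\{\tau,1/\beta\}$.

Since $1/\beta=16\kappa/\eta$, we have $2\min\{\tau,1/\beta\}+\tau/\kappa\le C\tau\gamma^x_{l(j)}$. For $j=0$, each of the sums is at most $T$. The lemma now follows from (8). ∎

**Lemma 5 (Consensus error).** *The state $s_i=(x_i,y_i,a_i)$ satisfies $[\![\Pi s]\!]\le C\sqrt{c_0}\,Z$.*

*Proof.* By (6), (7) and Lemma 4,

$$[\![\partial g]\!]\le[\![\partial z]\!]+[\![\partial e]\!]+2[\![o]\!]\le C\sqrt K\,Z .$$

Next, $|\Pi m_0|\le\rho_0(\zeta+|\phi_0|+|o_0|)$. Using (7), (8) and $\Delta\le Z^2$, we get $(\mathbb E|\Pi m_0|^2)^{1/2}\le C\sqrt{c_0}\,Z$.

The updates satisfy

$$
|\Pi m_i|\le\rho(|\Pi m_{i-1}|+|\partial g_i|),\qquad|\Pi s_{i+1}|\le\rho(2|\Pi s_i|+|\Pi m_i|),\qquad\Pi s_0=0 .
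$$

Recall that $\rho\sqrt K=\sqrt{c_0}$. Minkowski's inequality then gives

$$
(1-\rho)[\![\Pi m]\!]\le C\sqrt{c_0}\,Z,\qquad(1-2\rho)[\![\Pi s]\!]\le\rho[\![\Pi m]\!] .
$$

Since $\rho\le1/8$, the claim follows. ∎

### B. Proof of Theorem 1

Let $G_i=G(\bar x_i,\bar y_i,\tilde a_i)$. Lemmas 3–5 and (7) give $[\![\mathcal E]\!]^2\le Cc_0Z^2$. Summing the inequality of Lemma 2 and using $\Delta\le c_0T\hat\varepsilon^2$, we obtain

$$[\![G]\!]^2\le C\Delta+C[\![\mathcal E]\!]^2\le Cc_0Z^2 .$$

The bound on the step length and Lemma 5 give

$$[\![\partial z]\!]\le[\![G]\!]+[\![\mathcal E]\!]+2[\![\Pi s]\!]\le C\sqrt{c_0}\,Z .$$

Thus $Z^2\le T\hat\varepsilon^2+Cc_0Z^2$, and so $Z^2\le2T\hat\varepsilon^2$ for small $c_0$. Consequently,

$$
\frac1T\sum_{i<T}\mathbb E\mathcal R(\bar z_i)\le\frac{13\kappa}{T}[\![G]\!]^2\le Cc_0\varepsilon^2 .
$$

This is at most $\varepsilon^2$ when $c_0$ is a sufficiently small absolute constant.

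It remains to count the costs. Each sample for block $w$ costs at most $4d_w$ queries. By (5) and $2^{-l}=r_0/r_l$, the number of these samples is at most

$$
b^w_{\rm in}+\sum_l\frac{T}{2^l}b^w_l\le b^w_{\rm in}+2T+\frac{Tr_0\mathcal H_w}{c_0K\hat\varepsilon^2}.
$$

Since $\omega_w(r_0)^2\le r_0\mathcal H_w$ and $Tr_0=O(\Delta/\hat\varepsilon)$, this proves the bound on FC. Each iteration performs two mixing operations, and only the first tracker update uses $\rho_0$. This proves the bound on CC. ∎

### C. Corollaries of Theorem 1

*Proof of Corollary 1.* We have $\mathcal H_x\le\mathcal H_y$ and

$$\frac{\omega_w(r_l)}{\sqrt{r_l}}=\sqrt H\,\min\big\{(r_l/R)^{\alpha-1/2},(r_l/R)^{-1/2}\big\}.$$

If $\alpha<\frac12$, these terms decrease geometrically, so $\mathcal H_y=O_\alpha(H(R/r_0)^{1-2\alpha})$. If $\omega_w(r)\le\sqrt{Hr}$, each term is at most $\sqrt H$, so $\mathcal H_y\le H\Lambda^2$.

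If $\alpha>\frac12$, the terms decay geometrically on both sides of $r_l=R$, so $\mathcal H_y=O_\alpha(H)$. To refine the bound on $\mathcal H_x$, split the levels at $2^l=\kappa^2$.

- Above this point, $\gamma_l^x\le2/\kappa$.
- At each of the $O(\log2\kappa)$ remaining levels, $\gamma_l^x\le\min\{1,2\kappa2^{-l}\}$. The weighted term is then at most $\sqrt{2H}(\kappa r_0/R)^{\alpha-1/2}$.

Hence

$$\mathcal H_x=O_\alpha\Big(\frac H\kappa+H\log^2(2\kappa)\,(\kappa r_0/R)^{2\alpha-1}\Big).$$

Substituting these estimates into Theorem 1 proves all three cases. ∎

*Proof of Corollary 2.* A batch uses a single basis, so $\phi_{k,j}=0$ whenever the whole data set is used. Inequality (8) and the rest of the convergence proof are therefore unchanged.

The full batches use at most $2TN/\sqrt{NK}$ samples per block. The remaining levels give $\mathcal H_w\le Cr_0\sqrt{NK}$, so they use $O(T+T\sqrt{N/K})$ samples. Adding the initial batch proves the claim. ∎

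## Appendix E. Proof of the lower bound

Symbols introduced here are local to this appendix. We use the bounded embedding and hidden directions of [21], the idea of a gated workspace with stagewise simulation from [4], and the quadratic coupling of [16].

Fix a block $w$, integers $M,m,m'$, lengths $1\le\ell\le\ell'\le\ell^2$, and a noise level $s>0$. The variables are arranged as follows.

- The primal block contains $p=(p_1,\dots,p_M)$, with $p_j\in\mathbb R^{m'}$.
- The dual block contains $u=(u_1,\dots,u_M)$, with $u_j\in\mathbb R^{m'}$.
- A further variable $v\in\mathbb R^m$ belongs to block $w$.

Draw independent uniform unit vectors $o_j\in\mathbb R^{m'}$ and a matrix $\Theta$ with independent columns $\theta_j\sim N(0,I_m/m)$. These determine the instance. A *sample* is an $m\times M$ matrix $\Xi$. Its first column is zero, and its other columns $\xi_j$ are independent $N(0,s^2I_m/m)$ vectors.

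We need three auxiliary functions.

- Let $\varrho_R(v)=v/\sqrt{1+\|v\|^2/R^2}$. It satisfies $\|\varrho_R(v)\|\le\min\{R,\|v\|\}$, $\|D^2\varrho_R\|\le C/R$, and $(1+\|v\|^2/R^2)^{-3/2}I\preceq D\varrho_R(v)\preceq I$.
- Let $\varphi$ be a fixed smooth nonincreasing function, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.
- Let $\psi$ be smooth, with $\psi(0)=0$, $-1\le\psi'\le0$ and $|\psi''|\le C$. We require $\psi'=-1$ on $(-\infty,-1]\cup[1,2\ell]$, and $\psi'=0$ on $[-\frac12,\frac12]\cup[3\ell,\infty)$.

Put

$$
c_j=\langle o_j,\varrho_{100\ell}(u_j)\rangle,\qquad\phi_j=\varphi(c_j/\ell),\qquad h_j=\phi_j\,\varphi\Big(1+\sum_{i<j}\phi_i^2\Big).
$$

The sampled loss is

$$
\begin{aligned}
\tilde Q={}&\sum_{j=1}^M\Big[\psi(c_j)+\frac{3\|u_j\|^2}{100\ell}-\epsilon_0\,\varphi(8\|v-\theta_j\|^2)\tanh c_j\Big]\\
&\pm\Big[\frac12\|v\|^2-\langle(\Theta+\Xi)h,\varrho_{\ell'}(v)\rangle\Big]-\frac A2\|u-p\|^2 ,
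\end{aligned}\tag{9}
$$

with the sign $+$ if $w=x$ and $-$ if $w=y$. Its mean $\tilde J$ is obtained by setting $\Xi=0$. Let $\tilde P$ be the corresponding value function.

We call the terms multiplied by $\epsilon_0$ the *gates*. The direction $o_j$ stays hidden until $v$ comes close to $\theta_j$ and opens gate $j$. Until then, $\theta_j$ can be seen only through noisy linear measurements.

### A. Key Lemmas

Let $\mathcal G$ be the event $\|\Theta^\top\Theta-I\|\le0.1$.

**Lemma 6 (Geometry).** *There are absolute constants $\epsilon_0,A,\ell_0>0$ and $C_0\ge1$ such that the following hold on $\mathcal G$ whenever $\ell\ge\ell_0$.*

1. *For any matrix $B$, the first and second derivatives of $\langle Bh,\varrho_{\ell'}(v)\rangle$ with respect to $(u/\ell,v/\ell')$ are bounded by $C\ell'\|B\|$.*
2. *The function $\tilde J$ is $C_0$-smooth, and it is $\frac12$-strongly concave in the dual block. Moreover, $\tilde J(0)=0$, $\|\nabla\tilde J(0)\|\le2$ and $\inf\tilde P\ge-3\ell M-3$.*
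3. *If $|c_M|\le\frac12$, then $\|\nabla\tilde J\|>\epsilon_1:=\epsilon_0/10$.*

*Proof of 1.* Let dots denote derivatives along a unit-speed line in $u$. Since $\phi_j$ depends only on $u_j$, we have $\|\dot\phi\|\le C/\ell$ and $\|\ddot\phi\|\le C/\ell^2$.

Put $S_j=\sum_{i<j}\phi_i^2$. If $S_j\ge1$, then $h_j$ and its derivatives vanish. The remaining indices form an initial segment, on which

$$\sum_j\phi_j^2\le2,\qquad|\dot S_j|\le2\|\dot\phi\|,\qquad|\ddot S_j|\le2\|\dot\phi\|^2+2\|\ddot\phi\| .$$

The product rule gives $\|h\|\le\sqrt2$, $\|\dot h\|\le C/\ell$ and $\|\ddot h\|\le C/\ell^2$. The same calculation gives $\|\partial h/\partial c_j\|\le C/\ell$. Combining these with the bounds on $\varrho_{\ell'}$ proves the claim.

*Proof of 2.* On $\mathcal G$ we have $\|\theta_i-\theta_j\|^2\ge1.8$ for $i\ne j$, so the gates have disjoint supports.

Let $\tilde F$ be $\tilde J$ without the coupling term $-\frac A2\|u-p\|^2$. By part 1 and $\ell'\le\ell^2$, its Hessian is bounded by an absolute constant $C_1$. The $vv$-block of this Hessian differs from $\pm I$ by at most $C(\epsilon_0+1/\ell)$. This is at most $\frac14$ for small $\epsilon_0$ and large $\ell_0$. Taking $A=4C_1^2+C_1+1$ gives the stated concavity and smoothness.

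At the origin, the value is zero and the only nonzero partial gradient is $\mp\theta_1$. To bound $\tilde P$ from below, choose $u=p$, and also $v=0$ if $w=y$. Then use $\psi\ge-3\ell$ and $\frac12\|v\|^2-\frac32\|v\|\ge-2$.

*Proof of 3.* Suppose that $\|\nabla\tilde J\|\le\epsilon_1$. Since $\nabla_u\tilde F=\nabla_u\tilde J+\nabla_p\tilde J$, we have $\|\nabla_u\tilde F\|\le2\epsilon_1$. For small $\epsilon_0$, the gradient in $v$ gives

$$\|v-D\varrho_{\ell'}(v)\Theta h\|\le\epsilon_1+C\epsilon_0\le0.1.\tag{10}$$

In particular, $\|v\|\le2$. Therefore

$$
\nabla_{u_j}\tilde F=\mu_jD\varrho_{100\ell}(u_j)o_j+\frac{6u_j}{100\ell},\qquad
\mu_j=\psi'(c_j)-\epsilon_0\varphi(8\|v-\theta_j\|^2)\tanh'c_j+O(1/\ell).
$$

For large $\ell_0$ we have $|\mu_j|\le2$, which forces $\|u_j\|\le50\ell$. It follows that $\langle o_j,D\varrho_{100\ell}(u_j)o_j\rangle\ge0.7$ and $\langle o_j,u_j\rangle\le1.12\max\{c_j,0\}$. So whenever $\mu_j\le0$,

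$$
-2\epsilon_1\le\langle o_j,\nabla_{u_j}\tilde F\rangle\le0.7\mu_j+0.07\max\{c_j,0\}/\ell .\tag{11}
$$

If $c_j\le-1$ or $1\le c_j\le2\ell$, then $\mu_j\le-0.9$, which contradicts (11). Thus every $c_j$ lies in $(-1,1)\cup(2\ell,\infty)$.

Since $|c_M|\le\frac12$, there is a first index $j$ with $|c_j|<1$. Then $h$ is the $j$th coordinate vector, and (10) gives $\|v-\theta_j\|\le0.1+C/\ell^2\le\frac13$. Gate $j$ is therefore fully open, so $\mu_j\le-0.4\epsilon_0+C/\ell$. For large $\ell_0$, the right side of (11) is at most $-\epsilon_0/4<-2\epsilon_1$. This is a contradiction. ∎

**Lemma 7 (Cost of one stage).** *Let $\theta\sim N(0,I_m/m)$ and $\xi^{(1)},\xi^{(2)},\dots\sim N(0,s^2I_m/m)$ be independent. A player adaptively proposes at most $q+1$ pairs $(a,v)$, and after each one observes $\langle\theta+\xi^{(a)},v\rangle$. Put $n_0=\lfloor ms^2/1000\rfloor$, and suppose that $m\ge C\log(2+q)$. Then the probability that one of the first $n_0+1$ proposals satisfies $\|v-\theta\|<\frac12$ is at most $1/20$.*

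*Proof.* Orthogonalize each direction against the earlier directions used with the same sample, and normalize it. This gives equivalent observations along vectors $e_t$ of norm one or zero. Given $\theta$ and the past, each nonzero $e_t$ carries fresh $N(0,s^2/m)$ noise.

After $t$ observations, the posterior of $\theta$ is therefore $N(\mu_t,\Sigma_t)$, where

$$\Sigma_t=\frac1m\Big(I+s^{-2}\sum_{i\le t}e_ie_i^\top\Big)^{-1}.$$

Thus $\Sigma_t\preceq I/m$ and $\mathbb E\|\mu_t\|^2=1-\mathbb E\operatorname{tr}\Sigma_t\le t/(ms^2)$. The posterior means form a martingale, so Doob's inequality gives

$$\Pr\Big[\max_{t\le n_0}\|\mu_t\|\ge0.2\Big]\le\frac1{40}.$$

We also have $\Pr[\|\theta\|<0.9]\le e^{-cm}$.

Outside these two events, a successful proposal $v$ made after $t\le n_0$ observations is nonzero and satisfies $|\langle\theta,v\rangle|>0.7\|v\|$. Hence $|\langle\theta-\mu_t,v\rangle|>\|v\|/2$. Given the past, this has probability at most $2e^{-m/8}$. A union bound over the proposals completes the proof. ∎

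**Lemma 8 (Cost of all stages).** *Let $M\ge2$ and $q\le(M-1)ms^2/2000$. Suppose that*

$$m\ge C\big(M+\log(2+q)\big),\qquad m'\ge C\ell^2\log\big((2+q)M\big).$$

*For any algorithm making at most $q$ queries to (9), with probability at least $0.8$, the event $\mathcal G$ holds and the output has $|c_M|\le\frac12$.*

*Proof.* Treat the output as one more query. We run the algorithm against a simulated oracle, which starts in stage $j=1$ and handles each query as follows.

1. While $\|v-\theta_j\|<\frac12$, it ends stage $j$ and increases $j$. If stage $M$ ends, the simulation stops.
2. It then returns (9), with $c_i$ replaced by $0$ for all $i\ge j$.

After this replacement, the gates with $i\ge j$ vanish and $h_i=0$ for $i>j$. The reply therefore depends only on the query, on variables with indices below $j$, and on $\langle\theta_j+\xi_j,v\rangle$.

*The simulation rarely finishes.* When stage $j\ge2$ begins, neither $\theta_j$ nor the $j$th column of any sample has been used. Condition on the algorithm's randomness and on all variables with smaller indices. The queries that would be made if stage $j$ never ended then form a strategy as in Lemma 7.

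So the probability that stage $j$ is entered and ends after at most $n_0$ replies is at most $1/20$. By Markov's inequality, this happens for at least half of the stages $2,\dots,M$ with probability at most $0.1$. Otherwise, finishing takes more than $(M-1)(n_0+1)/2\ge q$ replies.

*The simulation is rarely wrong.* A reply in stage $j$ is correct if $|c_i|\le\frac12$ for all $i\ge j$ and $\|v-\theta_i\|\ge\frac12$ for all $i>j$.

The simulation does not use $o_i$ until stage $i$ has ended. So for a given query, the probability that stage $i$ has not ended and $|c_i|>\frac12$ is at most $2e^{-cm'/\ell^2}$, by the spherical cap bound.

Likewise, $\theta_i$ is not used before stage $i$ begins. By Anderson's inequality, the probability that stage $i$ has not begun and $\|v-\theta_i\|<\frac12$ is at most $\Pr[\|\theta_i\|<\frac12]\le e^{-cm}$.

A union bound over at most $(q+1)M$ pairs makes the total probability of these events at most $0.05$.

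*Conclusion.* With probability at least $1-2e^{-t^2/2}$, all singular values of $\Theta$ lie within $(\sqrt M+t)/\sqrt m$ of $1$ [22, Cor. 5.35]. Hence $\Pr[\mathcal G]\ge0.95$. Outside the three exceptional events, $\mathcal G$ holds, the real and simulated runs coincide, and the output has $|c_M|\le\frac12$. ∎

### B. Proof of Theorem 2

Choose the block $w$ that gives the larger of $\sqrt\kappa\,d_x$ and $\kappa^{3/2}d_y$. Set

$$
t_x=\frac{2C_0\varepsilon}{\epsilon_1L},\qquad t_y=t_x\sqrt{\frac{\kappa}{2C_0}},\qquad E=\frac{Lt_x^2}{C_0},\qquad\ell=\frac r{t_y},\qquad\ell'=\frac r{t_w}.
$$

The conditions $\kappa\ge C$ and $r\ge C\kappa\varepsilon/L$ ensure that $t_y\ge t_x$ and $\ell_0\le\ell\le\ell'\le\ell^2$.

Give every agent the loss $Q(x,y;\Xi)=E\,\tilde Q(x/t_x,y/t_y;\Xi)$, and take $z_0=0$. Unused primal coordinates do not appear in $\tilde Q$. Unused dual coordinates contribute $-\frac12\|\cdot\|^2$.

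*Cost function.* On $\mathcal G$, Lemma 6 shows that $J$ is $L$-smooth. It also shows that $J$ is strongly concave in $y$ with constant $E/(2t_y^2)=L/\kappa$, so the PL condition holds.

The three terms in the definition of $\Delta$ sum to at most $C_2E\ell M$, for an absolute constant $C_2$. We may therefore take

$$M=\Big\lfloor\frac{\Delta}{C_2E\ell}\Big\rfloor\asymp\frac{\sqrt\kappa\,\Delta}{\varepsilon r}.$$

The upper bound on $r$ ensures that $M\ge2$.

*Dimensions.* Take $m=\lfloor d_w/2\rfloor$ and $m'=\lfloor\min\{d_x,d_y\}/(2M)\rfloor$, so that all variables fit in their blocks. We have $M\ell^2\asymp L^2\Delta r/(\sqrt\kappa\varepsilon^3)$ and $M\le CL\Delta/\varepsilon^2$. The dimension hypothesis therefore implies the conditions on $m$ and $m'$ in Lemma 8.

*Noise.* The variables $(u/\ell,v/\ell')$ are the original coordinates divided by $r$. By part 1 of Lemma 6, the noise $n=Q-J$ satisfies

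$$\|\nabla n\|\le C\|\Xi\|E/t_w,\qquad\|\nabla^2n\|\le C\|\Xi\|E/(t_wr).$$

Since $M\le m$, the singular value bound quoted above gives $\mathbb E\|\Xi\|^2\le Cs^2$. Choose $s=c\,\omega(r)t_w/E$. At distance $t$, the root mean square increment of $\nabla n$ is then at most $\omega(r)\min\{1,t/r\}$, which is at most $\omega(t)$ by (3).

Near the origin, $h$ is the first coordinate vector, so the noise vanishes there. Thus Assumption 2 holds with $\sigma_{\rm in}=0$. If $\omega(r)=0$, then $q=0$ and no sample is evaluated, so Lemma 8 applies regardless of $s$.

*Query count.* We have $s^2\asymp\omega(r)^2/\varepsilon^2$ if $w=x$, and $s^2\asymp\kappa\,\omega(r)^2/\varepsilon^2$ if $w=y$. By the choice of $w$,

$$
\frac{(M-1)ms^2}{2000}\ge c\,\big(\sqrt\kappa\,d_x+\kappa^{3/2}d_y\big)\frac{\omega(r)^2\Delta}{r\varepsilon^3}=q .
$$

Apply Lemma 8 and average over the instance. There is a fixed instance in $\mathcal G$ on which the output $\hat z$ has $|c_M|\le\frac12$ with probability at least $0.8$. On that event, part 3 of Lemma 6 and the inequality $\kappa t_x^2\ge t_y^2$ give

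$$\mathcal R(\hat z)\ge(E/t_x)^2\|\nabla\tilde J\|^2>4\varepsilon^2 .$$

Hence $\mathbb E\mathcal R(\hat z)>\varepsilon^2$. ∎
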